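\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,booktabs}
\usepackage{algorithm,algpseudocode}
\usepackage[capitalize]{cleveref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\RK}{R_{\mathrm{RK}}}
\newcommand{\RR}{R_{\mathrm{RRK}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\row}{row}

\begin{document}

\title{Kaczmarz Without Replacement Is Strictly Faster\\ on Ill-Conditioned Systems}
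\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Kaczmarz method is usually observed to converge faster when its rows are sampled without replacement than when they are sampled independently. We prove this for every consistent linear system that is ill-conditioned, in the sense that the smallest nonzero singular value of the row-normalized matrix lies below an absolute constant. The comparison is between the exact asymptotic mean-square rates of random reshuffling and of uniform Randomized Kaczmarz (RK) on the same matrix. We also determine the size of the advantage. Up to absolute constants, it equals what RK would gain by using each row $1+\ell_i$ times as often, where $\ell_i$ is the ridge leverage score of the row. For ill-conditioned systems, reshuffling therefore wins by a constant factor when the non-orthogonality graph has bounded degree, and by a factor tending to one when all the scores tend to zero. As a further consequence, randomly permuted coordinate descent is strictly faster than uniform randomized coordinate descent on every positive definite quadratic whose diagonally normalized Hessian has an eigenvalue below an absolute constant.
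\end{abstract}

{\small\noindent\textbf{\textit{Keywords---}} Kaczmarz method, Sampling without replacement, Selectable set, Ridge leverage score, Coordinate descent}

\section{Introduction}

The Kaczmarz method \cite{kaczmarz} solves a consistent system $Ax=b$, with $A\in\R^{m\times n}$, by projecting the iterate onto one equation at a time. Rescaling an equation does not change the projection, so we take the rows $a_1^T,\dots,a_m^T$ of $A$ to be unit vectors. The update is then
\begin{equation}\label{eq:update}
x^{k+1}=x^k-(a_{i_k}^Tx^k-b_{i_k})\,a_{i_k}.
\end{equation}
The Randomized Kaczmarz method (RK) \cite{sv} draws the indices $i_k$ independently, and in this paper always uniformly.

Independent sampling sometimes returns to an equation that is still solved. Selectable set methods \cite{nutini,ssrk} remove such steps, either by excluding the previous row or by using the zeros of the Gramian $G=AA^T$. A more common remedy is to sample without replacement, so that each row is used once per pass in a freshly shuffled order. Yaniv et al.\ \cite{ssrk} observed that selectable sets do not account for the improvement that this brings. They closed their paper with the open problem of proving why sampling without replacement outperforms sampling with replacement in Kaczmarz methods.

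In this paper, we solve that problem for reshuffling on all systems whose smallest nonzero singular value is below an absolute constant. These are the systems on which RK needs more than a fixed number of passes to gain a digit.

The answer can be read as a quantitative version of the selectable set idea. Put $H=A^TA$. A projection onto row $i$ changes the residual of that row. After $t$ further passes of RK, a fraction of about $a_i^Te^{-tH}a_i$ of this change remains on average. Discounting at the scale of one pass gives
\begin{equation}\label{eq:lev}
\ell_i=\int_0^\infty e^{-t}\,a_i^Te^{-tH}a_i\,dt=a_i^T(I+H)^{-1}a_i,
\end{equation}
the \emph{ridge leverage score} of row $i$ \cite{am}. Thus $\ell_i$ measures how long an equation stays \emph{partly} solved. We prove that these numbers determine the advantage of reshuffling up to absolute constants.

\subsection{Related Work}

Nutini et al.\ \cite{nutini} introduced sampling based on the orthogonality graph, and Yaniv et al.\ \cite{ssrk} developed the general selectable set framework. The non-repetitive method of \cite{ssrk} improves the standard guarantee for RK by replacing $m$ with $m-1$.

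Recht and R\'e \cite{rr} proposed a matrix arithmetic--geometric mean inequality as an explanation for the success of sampling without replacement. Lai and Lim \cite{ll} and De Sa \cite{desa} disproved it. It does hold for $m$ matrices close to the identity: within $O(m^{-2})$ by Peng \cite{peng}, and within the optimal order $O(m^{-1/2})$ by Liu \cite{liu}. These results do not apply to projections.

For projections, Oswald and Zhou \cite{oz} bounded the mean-square error of shuffled sweeps, and Sun, Luo and Ye \cite{sly} bounded the expected iterate of randomly permuted coordinate descent. The worst-case complexity of the latter method is the subject of \cite{tight}. A worst-case bound does not decide which of two methods is faster on a given matrix.

Sharper comparisons are known for special families. Lee and Wright \cite{lw} and G\"urb\"uzbalaban et al.\ \cite{govw} analyzed permutation-invariant Hessians. Kim, Lee and Yun \cite{kly} proved that random permutations beat uniform sampling on each instance of a class built from such Hessians. They conjectured an explicit bound that would extend this comparison to every positive definite quadratic. De Sa et al.\ \cite{dabr} computed the exact advantage of a single shuffle for large square Gaussian systems.

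Our proof uses several existing tools. Exact mean-square rates are described by second-moment operators, as in \cite{awl,kly}. The expansion of a shuffled product into words with distinct letters is standard; see for example \cite{liu}. Estimating a generator degree by degree, with degree-dependent weights, is in the spirit of the graded sector condition for exclusion processes \cite{svy}.

\subsection{Contribution}

Let $\lambda$ be the smallest nonzero eigenvalue of $H$. Let $\RK$ and $\RR$ be the exact exponential rates, per pass, at which the mean-square error decays for RK and for reshuffling. Our main result, \Cref{thm:main}, gives absolute constants $\lambda_0,c,C>0$ such that
\[
c\,\Delta(A)\le \RR-\RK\le C\,\Delta(A)\qquad\text{whenever }\lambda\le\lambda_0 .
\]
Here $\Delta(A)>0$ is the increase in the second-moment spectral gap of RK when row $i$ is given weight $1+\ell_i$. In particular, for $\lambda\le\lambda_0$,
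\[
1+c\min_i\ell_i\le \frac{\RR}{\RK}\le 1+C\max_i\ell_i .
\]
No assumption is made on the dimensions, rank, sparsity, symmetry or coherence of $A$. To our knowledge, this is the first theorem that gives the sign and the order of $\RR-\RK$ without such structural assumptions. It also proves the comparison sought in \cite{kly} for all quadratics with $\lambda\le\lambda_0$, although not their conjectured formula. We do not compute $\lambda_0,c,C$, and we make no claim for $\lambda>\lambda_0$.

\subsection{Organization}

\Cref{sec:method} defines the method and its exact rate. \Cref{sec:analysis} states and proves the main theorem, derives corollaries, and compares reshuffling with selectable set methods. \Cref{sec:gramian} applies the theorem to structured Gramians, and \Cref{sec:conclusion} concludes.

\subsection{Notation and Assumptions}

The system is consistent, its rows have unit norm, and $x^0\in\row(A)$. The error $e^k=x^k-A^\dagger b$ then stays in $\row(A)$. All matrices acting on errors are regarded as operators on $\row(A)$, so $H$ is positive definite with smallest eigenvalue $\lambda$. We write $P_i=a_ia_i^T$ and $Q_i=I-P_i$, so that $e^{k+1}=Q_{i_k}e^k$. We also write $[m]=\{1,\dots,m\}$.

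The symbols $|\cdot|$ and $\ip{\cdot}{\cdot}$ denote the Euclidean norm and inner product for vectors, for matrices (the Frobenius norm), and for finite families of these. For functions of $s\in[0,1]$ we put
\[
(f,g)=\int_0^1\ip{f}{g}\,ds,\qquad \|f\|^2=(f,f),\qquad \bar f=\int_0^1f\,ds,\qquad \Var f=\|f-\bar f\|^2 .
\]
Integrals without limits are over $[0,1]$. The letters $c,C$ denote positive absolute constants that may change from line to line. The constants implied by $\lesssim$, $\asymp$ and $O(\cdot)$ are absolute as well, except in Taylor expansions at $s=0$. \Cref{tab:acr} lists the methods.

\begin{table}[ht]
\centering
\begin{tabular}{lll}
\toprule
Acronym & Method & Reference\\
\midrule
RK & Randomized Kaczmarz, uniform probabilities & \cite{sv}\\
NSSRK & Non-Repetitive Selectable Set Randomized Kaczmarz & \cite{ssrk}\\
GSSRK & Gramian Selectable Set Randomized Kaczmarz & \cite{nutini,ssrk}\\
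RRK & Random Reshuffling Kaczmarz & \Cref{alg:rrk}\\
\bottomrule
\end{tabular}
\caption{Methods compared in this paper.}\label{tab:acr}
\end{table}

\section{Reshuffling method}\label{sec:method}

\Cref{alg:rrk} keeps a set of available rows, as a selectable set method does. The difference is that a row stays unavailable until the end of the pass, even when its equation is no longer solved.

\begin{algorithm}[ht]
\begin{algorithmic}[1]
\State \textbf{Input} Matrix $A$, right-hand side $b$, initial iterate $x^0\in\row(A)$
\State $\mathcal S=[m]$
\For{$k=0,1,\dots$}
\State Draw $i_k$ uniformly from $\mathcal S$ and apply \eqref{eq:update}
\State Remove $i_k$ from $\mathcal S$; if $\mathcal S$ is empty, set $\mathcal S=[m]$
\EndFor
\end{algorithmic}
\caption{Random Reshuffling Kaczmarz (RRK)}\label{alg:rrk}
\end{algorithm}

\subsection{Exact rates}

\begin{definition}
A method has \emph{exact rate} $R$ on $A$ if $(\E|e^k|^2)^{m/k}\to e^{-R}$ for every $e^0$ outside a proper subspace of $\row(A)$.
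\end{definition}

On the space of symmetric matrices, define the orthogonal projections
\[
\Pi_iX=X-Q_iXQ_i=P_iX+Q_iXP_i ,
\]
and put
\[
\cH=\sum_i\Pi_i,\qquad \gamma=\lambda_{\min}(\cH),\qquad \cB=\cH-\gamma I,\qquad
\cM=\E\,(I-\Pi_{\pi(m)})\cdots(I-\Pi_{\pi(1)}),
\]
where $\pi$ is a uniform permutation. Reversing $\pi$ shows that $\cM$ is self-adjoint. For symmetric $X,Z$,
\begin{equation}\label{eq:form}
\ip{X}{\cH Z}=2\tr(XHZ)-\sum_i(a_i^TXa_i)(a_i^TZa_i),\qquad |Xa_i|^2\le|\Pi_iX|^2\le2|Xa_i|^2 .
\end{equation}
Hence $\tr(XHX)\le\ip X{\cH X}\le2\tr(XHX)$, and $\lambda\le\gamma\le2\lambda$.

\begin{lemma}\label{lem:rates}
The exact rates of RK and RRK are $\RK=-m\log(1-\gamma/m)$ and $\RR=-\log\lambda_{\max}(\cM)$.
\end{lemma}

\begin{proof}
Let $\mathcal T$ be $I-\cH/m$ or $\cM$. It is self-adjoint and preserves positive semidefiniteness. Let $\rho$ be its spectral radius. Take a unit eigenvector whose eigenvalue has modulus $\rho$, and split it into positive and negative parts as $X_+-X_-$. The four numbers $\ip{X_\pm}{\mathcal TX_\pm}$, $\ip{X_\pm}{\mathcal TX_\mp}$ are nonnegative. So $X=X_++X_-$ satisfies $\ip X{\mathcal TX}\ge\rho$. Thus $\mathcal TX=\rho X$, with $0\preceq X\preceq I$.

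After $k$ steps of RK, or $k$ passes of RRK, the mean-square error is $(e^0)^T(\mathcal T^kI)e^0$. This lies between $\rho^k(e^0)^TXe^0$ and $\sqrt n\,\rho^k|e^0|^2$. The error is nonincreasing within each pass, so the claim follows.
\end{proof}

\subsection{Ridge leverage scores}

Since $H\succeq P_i$, the scores \eqref{eq:lev} are at most $1/2$. The Cauchy--Schwarz inequality gives $\ell_i\,a_i^T(I+H)a_i\ge1$. Therefore
\begin{equation}\label{eq:levbounds}
\frac1{m+1}\le\frac{1}{1+\sum_jG_{ij}^2}\le\ell_i\le\frac12 .
\end{equation}

\begin{definition}
Put $L(X)=\sum_i\ell_i|\Pi_iX|^2$. The \emph{leverage gain} of $A$ is
\[
\Delta(A)=\lambda_{\min}\Big(\sum_i(1+\ell_i)\Pi_i\Big)-\lambda_{\min}\Big(\sum_i\Pi_i\Big)=\min_{|X|=1}\big\{\ip X{\cB X}+L(X)\big\}.
\]
\end{definition}

Directly from the definition,
\begin{equation}\label{eq:Delta}
\gamma\min_i\ell_i\le\Delta(A)\le\gamma\max_i\ell_i .
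\end{equation}

\begin{lemma}\label{lem:pair}
If $p$ lies in the range of $\Pi_i$ and $Z$ is symmetric, then $\ip pZ^2\le2\ell_i|p|^2\big(|Z|^2+\ip Z{\cH Z}\big)$.
\end{lemma}

\begin{proof}
Write $p=a_iw^T+wa_i^T$, so that $|p|^2\ge2|w|^2$. Then
\[
\ip pZ^2=4(a_i^TZw)^2\le4\ell_i|w|^2\tr\big(Z(I+H)Z\big).\qedhere
\]
\end{proof}

\section{Convergence analysis}\label{sec:analysis}

\begin{theorem}\label{thm:main}
There are absolute constants $\lambda_0,c,C>0$ such that every matrix $A$ with unit rows and $\lambda\le\lambda_0$ satisfies
\[
c\,\Delta(A)\le\RR-\RK\le C\,\Delta(A).
\]
In particular, $\RR>\RK$.
\end{theorem}

The proof has four parts. We first express a shuffled pass through a linear differential equation, in which the effect of sampling without replacement is a quadratic form $\cG$. We bound $\cG$ from above by leverage scores. We then prove a positivity property of $\cG$, which is the main step. Finally, we use the fact that each $P_i$ has rank one to obtain a matching lower bound.

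\subsection{Expansion over subsets of rows}

Consider families $\Psi=(\Psi_S)_{S\subseteq[m]}$ of symmetric matrices, and call $\Psi_k=(\Psi_S)_{|S|=k}$ the $k$th \emph{level}. For $|S|=k$ and $j\notin S$, define
\[
(D_k\Psi_k)_{S,j}=\Pi_j\Psi_S,\qquad (U_k\Psi_{k+1})_{S,j}=\Pi_j\Psi_{S\cup\{j\}} .
\]
We abbreviate
\[
p_k=D_k\Psi_k,\qquad q_k=U_k\Psi_{k+1},\qquad f_k=p_k+q_k,\qquad \psi=\Psi_1 .
\]
Families with an empty index set are zero. Note that $D_0^*D_0=\cH$ and $|q_k|^2\le(k+1)|\Psi_{k+1}|^2$. We study the equations
\begin{equation}\label{eq:ode}
2\Psi_k'=U_{k-1}^*f_{k-1}-D_k^*f_k,\qquad 0\le s\le1,
\end{equation}
where the first term on the right is absent for $k=0$.

\begin{lemma}\label{lem:lift}
Let $\Psi$ solve \eqref{eq:ode} with $\Psi_0(0)=X$ and $\Psi_k(0)=0$ for $k\ge1$. Then
\[
\ip X{\cM X}=\sum_{k\ge0}(-1)^k|\Psi_k(1)|^2 .
\]
\end{lemma}

\begin{proof}
Identify the subsets of $[m]$ with the standard basis of $(\R^2)^{\otimes m}$. Let $N_j$ act as
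$N=\left(\begin{smallmatrix}1&1\\-1&-1\end{smallmatrix}\right)$
on factor $j$, where the first coordinate corresponds to $j\notin S$. Then \eqref{eq:ode} reads $2\Psi'=-\cL\Psi$, with $\cL=\sum_j\Pi_j\otimes N_j$.

We have $N^2=0$, and the top left entry of $N$ is $1$. So the $(\emptyset,\emptyset)$ block of $\cL^k$ is the sum of $\Pi_{j_1}\cdots\Pi_{j_k}$ over all $k$-tuples of distinct indices. When the product defining $\cM$ is expanded, each such word has coefficient $(-1)^k/k!$. Hence $\cM$ is the $(\emptyset,\emptyset)$ block of $e^{-\cL}$.

Let $\Sigma$ multiply level $k$ by $(-1)^k$. Then $\cL^*=\Sigma\cL\Sigma$, so
\[
\ip X{\cM X}=\ip{e^{-\cL^*/2}\Psi(0)}{e^{-\cL/2}\Psi(0)}=\ip{\Sigma\Psi(1)}{\Psi(1)}.\qedhere
\]
\end{proof}

The levels $k\ge1$ depend on level $0$ only through $p_0$, which we now allow to be arbitrary. An \emph{input} is a smooth function $p_0(s)=(p_{0,i}(s))_{i\in[m]}$ with $p_{0,i}(s)$ in the range of $\Pi_i$. Its \emph{response} is the solution of \eqref{eq:ode} for $k\ge1$ with zero initial values. Repeated differentiation at $0$ shows that $\Psi_k(s)=O(s^k)$. The first equation of the response is
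\begin{equation}\label{eq:level1}
2\psi'=p_0+q_0-D_1^*f_1 .
\end{equation}
Define two quadratic forms of the input by
\[
\cG[p_0]=(p_0,q_0)-\sum_{k\ge1}(-1)^k|\Psi_k(1)|^2,\qquad \|p_0\|_\ell^2=\sum_i\ell_i\|p_{0,i}\|^2 .
\]

By \eqref{eq:ode}, $(|\Psi_k|^2)'=\ip{q_{k-1}}{f_{k-1}}-\ip{p_k}{f_k}$. For scalar weights $w_k(s)$ and $j\ge1$, summing gives
\begin{equation}\label{eq:energy}
\Big(\sum_{k\ge j}w_k|\Psi_k|^2\Big)'=w_j'|\Psi_j|^2+w_j\ip{q_{j-1}}{f_{j-1}}-\sum_{k\ge j}\cE_k,
\end{equation}
where
\[
\cE_k=w_k|f_k|^2-(w_k+w_{k+1})\ip{q_k}{f_k}-w_{k+1}'|\Psi_{k+1}|^2 .
\]

\subsection{An upper bound on the response}

\begin{lemma}\label{lem:apriori}
Every input satisfies
\[
\sum_{k\ge1}|\Psi_k(1)|^2+\|\psi\|^2+\|f_1\|^2+\int|\ip{p_0}{q_0}|\,ds\lesssim\|p_0\|_\ell^2 .
\]
In particular, $|\cG[p_0]|\lesssim\|p_0\|_\ell^2$.
\end{lemma}

\begin{proof}
Let $\nu=(5-2s)/(1+2s)$, so that $1\le\nu\le5$ and $-\nu'=(\nu+1)^2/3$. Take $w_k=\nu^k$. With $y=|f_k|$ and $z=(\nu+1)\sqrt{k+1}\,|\Psi_{k+1}|$,
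\begin{equation}\label{eq:coercive}
\cE_k\ge\nu^k\big(y^2-yz+z^2/3\big)\ge c\,\big(|f_k|^2+|p_k|^2+|\Psi_{k+1}|^2\big).
\end{equation}
Also $-\nu'-\nu\ge(\nu+1)^2/12\ge1/3$. So \eqref{eq:energy} with $j=1$ gives
\[
\Big(\sum_{k\ge1}\nu^k|\Psi_k|^2\Big)'+c\,\big(|\psi|^2+|p_1|^2+|f_1|^2\big)\le5\,|\ip{p_0}{q_0}| .
\]
Next, $\sum_i\ip{\psi_i}{\cH\psi_i}\le|p_1|^2+|\psi|^2$. By Lemma~\ref{lem:pair}, every family $(v_i)$ with $v_i$ in the range of $\Pi_i$ therefore satisfies
\begin{equation}\label{eq:pairing}
|\ip v{q_0}|\le2\Big(\sum_i\ell_i|v_i|^2\Big)^{1/2}\big(|\psi|^2+|p_1|^2\big)^{1/2}.
\end{equation}
Apply this with $v=p_0$, absorb the second factor into the left side, and integrate. This bounds the first three terms in the statement, as well as $\|p_1\|^2$. Another use of \eqref{eq:pairing} bounds the last term.
\end{proof}

\subsection{Positivity}

From now on we use a second system of weights. Put $\mu=(2-s)/s$, so that $\mu+1=2/s$ and $-\mu'=(\mu+1)^2/2$. Let
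\[
w_2=\mu,\qquad w_3=\tfrac23\mu^2,\qquad w_k=\mu^{k-1}\quad(k\ge4).
\]
For $i\ne j$, write $f_{ij}=(f_1)_{\{i\},j}$ and $\Psi_{ij}=\Psi_{\{i,j\}}$. With $y=q_2/s$, define
\begin{align*}
S_1&=\int\sum_{i\ne j}\Big|f_{ij}-\frac{\Psi_{ij}}s\Big|^2ds
=\int\Big(|f_1|^2-\frac2s\ip{q_1}{f_1}+\frac2{s^2}|\Psi_2|^2\Big)ds,\\
S_2&=\int\mu\Big(|f_2|^2-\frac{4+s}3\ip{f_2}{y}+\frac89|y|^2\Big)ds,\\
\cD[p_0]&=\Var p_0+2|\psi(1)|^2+S_1+S_2 .
\end{align*}
The quadratic form in $S_2$ is uniformly positive definite, because $(4+s)^2\le25<32$. Since $p_2=f_2-sy$ and $\mu\ge1$,
\begin{equation}\label{eq:p2}
\|p_2\|^2\lesssim S_2 .
\end{equation}

\begin{proposition}\label{prop:pos}
Every input satisfies
\[
\|\psi\|^2\le\tfrac{95}{96}\,\cD[p_0]\qquad\text{and}\qquad \Var p_0+\cG[p_0]\ge\tfrac1{96}\,\cD[p_0].
\]
\end{proposition}

\begin{proof}
\emph{Step 1: the first inequality implies the second.}
We have $\cE_k\ge0$ whenever
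\[
-w_{k+1}'\ge\frac{(k+1)(w_k+w_{k+1})^2}{4w_k}.
\]
For $k=3$ this condition reads $\frac32\mu^2(\mu+1)^2\ge\frac32\mu^2(\mu+\frac23)^2$. For $k\ge4$ it reduces to $k/2\ge(k+1)/4$. So $\cE_k\ge0$ for all $k\ge3$. Moreover, $|\Psi_3|^2\ge|q_2|^2/3$ gives $\int\cE_2\ge S_2$.

The sum $\sum_{k\ge2}w_k|\Psi_k|^2$ tends to zero as $s\to0$, and $w_k(1)\ge(-1)^k$. Integrating \eqref{eq:energy} with $j=2$ therefore gives
\[
(p_1,f_1)-\sum_{k\ge2}(-1)^k|\Psi_k(1)|^2\ge S_1+S_2 .
\]
Pairing \eqref{eq:level1} with $\psi$ gives $(p_0,q_0)=|\psi(1)|^2+(p_1,f_1)-\|q_0\|^2$. Hence
\[
\Var p_0+\cG[p_0]\ge\cD[p_0]-\|\psi\|^2 .
\]
It remains to bound $\|\psi\|^2$.

\medskip\noindent\emph{Step 2: a test function for level one.}
For a function $g$ with mean zero, let $\Gamma g$ be its antiderivative with mean zero. Fourier series show that $\Gamma$ is skew-adjoint with norm $1/(2\pi)$. So $K=\frac13I+\Gamma$ has norm
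\[
\Big(\frac19+\frac1{4\pi^2}\Big)^{1/2}\le0.37 .
\]
Put $\alpha=2\bar\psi$, $\xi=\psi-(1-s)\alpha$ and $\omega=\int(1-s)\xi\,ds$. Then
\[
\bar\xi=0,\qquad \xi(0)=-\alpha,\qquad \xi(1)=\psi(1),\qquad \Gamma\xi(0)=\Gamma\xi(1)=-\omega,\qquad |\omega|\le\|\xi\|/\sqrt{12}.
\]
Integration by parts, and expansion of the square, give
\[
2(\xi,\psi')=|\psi(1)|^2-|\alpha|^2,\qquad
(\Gamma\xi,\psi')=-\ip\omega{\psi(1)+\alpha}-\|\xi\|^2,
\]
\[
\|\psi\|^2=\tfrac13|\alpha|^2+2\ip\alpha\omega+\|\xi\|^2 .
\]
Pair \eqref{eq:level1} with the mean-zero function $K\xi$, and put $\Omega=(KD_1\xi,f_1)$. The three identities yield
\[
\|\psi\|^2+\|\xi\|^2=\tfrac13|\psi(1)|^2-2\ip\omega{\psi(1)}-(K\xi,\,p_0-\bar p_0+q_0)+\Omega .
\]
The two middle terms on the right sum to at most $\|\xi\|Z\le\|\xi\|^2+Z^2/4$, where
\[
Z=0.37\|\psi\|+0.37\sqrt{\Var p_0}+|\psi(1)|/\sqrt3 .
\]
Since $27(0.37)^2+\frac14<4$, the Cauchy--Schwarz inequality gives
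\[
Z^2/4\le\tfrac1{25}\|\psi\|^2+\tfrac12\Var p_0+\tfrac43|\psi(1)|^2 .
\]
We conclude that
\begin{equation}\label{eq:step2}
\tfrac{24}{25}\|\psi\|^2\le\tfrac12\Var p_0+\tfrac53|\psi(1)|^2+\Omega .
\end{equation}

\medskip\noindent\emph{Step 3: a test function for level two.}
Let $J=U_1^*/\sqrt2$, which is a contraction, and let $\Phi=\sqrt2\,\Psi_2$. Then $q_1=J^*\Phi$. Put
\[
v=2\bar\Phi,\qquad \chi=\frac\Phi s-v,\qquad \Theta=s\chi,\qquad \Lambda(s)=\int_0^s\Theta,\qquad r=Jf_1-\frac\Phi s .
\]
These functions are smooth, and $\Lambda(0)=\Lambda(1)=0$. The definition of $S_1$ and equation \eqref{eq:ode} for $k=2$ become
\begin{equation}\label{eq:level2}
S_1=\|f_1\|^2-\|Jf_1\|^2+\|r\|^2,\qquad r=s\chi'+D_2^*f_2/\sqrt2 .
\end{equation}

Write $f_1-J^*v=\delta+g$, with $\delta$ constant and $\bar g=0$. This function equals $(I-J^*J)f_1+J^*(\chi+r)$. The block row $\big[(I-J^*J)^{1/2}\ \ J^*\big]$ is a contraction, so
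\begin{equation}\label{eq:coiso}
|\delta|^2+\|g\|^2\le\|f_1\|^2-\|Jf_1\|^2+\|\chi+r\|^2 .
\end{equation}
From $p_1=(1-s)J^*v+\delta+g-J^*\Theta$ we get
\[
D_1\xi=p_1-2(1-s)\bar p_1=g+(2s-1)\delta-J^*\Theta .
\]
Since $\bar\Theta=0$, we also have $(J^*\Theta,g)=(\Theta,\chi+r)$. Therefore
\begin{align}
\Omega&\le\tfrac13\|g\|^2+\tfrac{0.37}{\sqrt3}|\delta|\,\|g\|+\tfrac1{2\pi}\|\Theta\|\,\|g\|-\tfrac13(\Theta,\chi+r)\notag\\
&\le\tfrac5{12}\big(|\delta|^2+\|g\|^2\big)+\tfrac18\|\Theta\|^2-\tfrac13(\Theta,\chi+r).\label{eq:Omega}
\end{align}
The second line uses Young's inequality twice, together with $(0.37)^2/5+1/(2\pi^2)<1/12$.

Now let
\[
u=\tfrac56-\tfrac13s-\tfrac12s^2,\qquad h=u\chi+\Lambda,\qquad T=(D_2h,f_2)/\sqrt2 .
\]
By \eqref{eq:level2}, $T=(h,r)-(sh,\chi')$. Both $su$ and $s\Lambda$ vanish at $0$ and $1$, and $(\Lambda,\chi)=\frac12\|\Lambda/s\|^2$. Integration by parts gives
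\begin{align*}
-(su\chi,\chi')&=\tfrac5{12}\|\chi\|^2-\tfrac13(\Theta,\chi)-\tfrac34\|\Theta\|^2,\\
-(s\Lambda,\chi')&=\tfrac12\|\Lambda/s\|^2+\|\Theta\|^2 .
\end{align*}
Rearranging,
\begin{equation}\label{eq:Tid}
\tfrac5{12}\|\chi+r\|^2-\tfrac13(\Theta,\chi+r)
=T+\tfrac5{12}\|r\|^2-\tfrac14\|\Theta\|^2-\tfrac12\|\Lambda/s\|^2+\big(\tfrac12s\Theta-\Lambda,\,r\big).
\end{equation}
Another integration by parts shows that
\[
0\le\int(1-s^2)\,|\Theta-\Lambda/s|^2\,ds=\|\Theta\|^2-\|s\Theta\|^2-2\|\Lambda\|^2 .
\]
Consequently
\[
\|\tfrac12s\Theta-\Lambda\|^2=\tfrac14\|s\Theta\|^2+\tfrac32\|\Lambda\|^2\le\tfrac14\|\Theta\|^2+\|\Lambda\|^2 .
\]
The last term in \eqref{eq:Tid} is thus at most $\frac12\|r\|^2+\frac18\|\Theta\|^2+\frac12\|\Lambda/s\|^2$. Combining \eqref{eq:coiso}, \eqref{eq:Omega} and \eqref{eq:Tid}, we obtain
\begin{equation}\label{eq:step3}
\Omega\le\tfrac{11}{12}S_1+T .
\end{equation}

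\medskip\noindent\emph{Step 4: $T\le\frac{19}{20}S_2$.}
In this step write $p=p_2$ and $f=f_2$, so that $p=f-sy$. Let
\[
V(s)=\int_0^sp-\tfrac12\bar p,\qquad \theta=\frac{7-4s}6 .
\]
We have $D_2\chi/\sqrt2=p/s-2\bar p$ and $D_2\Lambda/\sqrt2=\int_0^sp-s^2\bar p$. Since $2u+s^2-\frac12=\theta$,
\[
T=\Big(\frac us\,p,\,f\Big)+(V,f)-\ip{\bar p}{\overline{\theta f}} .
\]
Because $V(1)=-V(0)$, Wirtinger's inequality for antiperiodic functions gives $\|V\|\le\|p\|/\pi\le\|p\|/3$. Hence $(V,f)\le\frac13\|p\|^2+\frac1{12}\|f\|^2$. Also
\[
-\ip{\bar p}{\overline{\theta f}}\le\tfrac14\big|\overline{\theta f}-\bar p\big|^2\le\tfrac14\|\theta f-p\|^2 .
\]
So $T$ is at most the integral of
\[
\frac us\ip{f-sy}f+\frac13|f-sy|^2+\frac1{12}|f|^2+\frac14\Big|\frac{1-4s}6f+sy\Big|^2 .
\]
Subtract this from $\frac{19}{20}$ times the integrand of $S_2$, and multiply by $720s$. The result is $\mathsf a|f|^2-2\mathsf b\ip fy+\mathsf c|y|^2$, where
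\begin{align*}
\mathsf a&=768-749s+400s^2-80s^3,\\
\mathsf b&=912-528s-204s^2+60s^3,\\
\mathsf c&=1216-608s-420s^3 .
\end{align*}
In the basis $s^j(1-s)^{4-j}$, these polynomials have the following coefficients.
\[
\begin{array}{c|rrrrr}
j&0&1&2&3&4\\\hline
\mathsf a_j&768&2323&2761&1545&339\\
\mathsf b_j&912&3120&3684&1716&240\\
\mathsf c_j&1216&4256&5472&2620&188\\\hline
\mathsf a_j\mathsf c_j-\mathsf b_j^2&102144&152288&1536336&1103244&6132
\end{array}
\]
For $s\in[0,1]$, the form is therefore a nonnegative combination of five positive definite forms. This proves $T\le\frac{19}{20}S_2$.

Together with \eqref{eq:step2} and \eqref{eq:step3}, this gives $\frac{24}{25}\|\psi\|^2\le\frac{19}{20}\cD[p_0]$, which is the first inequality.
\end{proof}

\subsection{A lower bound by leverage scores}

Proposition~\ref{prop:pos} used only that the $\Pi_i$ are orthogonal projections. The next lemma uses that they come from single rows.

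\begin{lemma}\label{lem:rankone}
There is an absolute constant $\lambda_1>0$ with the following property. If $\lambda\le\lambda_1$, $X$ is symmetric, and $p_0$ is an input with $\bar p_0=D_0X$, then
\[
L(X)\lesssim\ip X{\cB X}+\cD[p_0].
\]
\end{lemma}

\begin{proof}
Let $0<\kappa\le1/64$ be an absolute constant to be fixed at the end. Until then, no implied constant depends on $\kappa$. Take $\lambda_1=\kappa/8$, so that $\gamma\le\kappa/4$. Let $P_*$ be the spectral projection of $H$ onto $[0,\kappa]$. Then
\begin{equation}\label{eq:low}
|P_*a_i|^2\le\min(\kappa,2\ell_i).
\end{equation}
Put $\beta=\ip X{\cB X}$, $\cD=\cD[p_0]$, $y_i=P_*Xa_i$ and $E=\sum_i\ell_i|y_i|^2$.

\medskip\noindent\emph{Step 1: reduction to $E$.}
Write $X=X_*+Z$ with $X_*=P_*XP_*$, and put $\zeta=\tr(ZHZ)=\sum_i|Za_i|^2$. Since $Z$ is symmetric and $P_*ZP_*=0$, we have $\zeta\ge\kappa|Z|^2/2$. Hence $\ip Z{\cB Z}\ge\zeta/2$. Also $\ip{X_*}Z=\tr(X_*HZ)=0$, so \eqref{eq:form} gives
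\[
\ip{X_*}{\cB Z}=-\sum_i(a_i^TX_*a_i)(a_i^TZa_i).
\]
Now $a_i^TX_*a_i=(P_*a_i)^T(y_i-P_*Za_i)$. By \eqref{eq:low}, the vector of these numbers has norm at most $\sqrt{2E}+\sqrt{\kappa\zeta}$. Since $\ip{X_*}{\cB X_*}\ge0$,
\[
\beta\ge\zeta/2-2\sqrt\zeta\,\big(\sqrt{2E}+\sqrt{\kappa\zeta}\big)\ge\zeta/4-2\sqrt{2E\zeta}.
\]
Moreover, $Xa_i=y_i+(I-P_*)Za_i$ is an orthogonal decomposition, so $L(X)\le2E+\zeta$. It follows that
\begin{equation}\label{eq:reduce}
\zeta+L(X)\lesssim\beta+E .
\end{equation}

\medskip\noindent\emph{Step 2: test matrices.}
Let $g_i=(I+H)^{-1}a_i$ and $z_i=g_iy_i^T$. Then
\begin{equation}\label{eq:g}
|g_i|^2+\sum_j(a_j^Tg_i)^2=\ell_i,\qquad \sum_i|z_i|^2\le E .
\end{equation}
Expanding $\Pi_iX=P_iX+Q_iXP_i$ gives
\[
\ip{z_i}{\Pi_iX}=\ell_i|y_i|^2+\big(g_i^Ty_i+g_i^T(I-P_*)Za_i-\ell_i\,a_i^TXa_i\big)\,a_i^Ty_i .
\]
As $y_i$ lies in the range of $P_*$, we have $|g_i^Ty_i-a_i^Ty_i|\le\kappa|P_*a_i||y_i|$. Therefore $(g_i^Ty_i)(a_i^Ty_i)\ge-2\kappa\ell_i|y_i|^2$. By \eqref{eq:low}, the other two products have total absolute value at most
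\[
\sqrt\kappa\,|y_i|\big(\sqrt{\ell_i}\,|Za_i|+\ell_i|Xa_i|\big).
\]
Summing over $i$ and using \eqref{eq:reduce},
\begin{equation}\label{eq:testlow}
\sum_i\ip{z_i}{\Pi_iX}\ge E-C\sqrt\kappa\,(\beta+E).
\end{equation}

Fix a smooth function $\eta\ge0$ with integral one, supported in $[\frac14,\frac34]$. Pair \eqref{eq:level1} with $(\eta z_i)_i$, and integrate the term containing $\psi'$ by parts. Both $\|\psi\|^2$ and $\Var p_0$ are at most $\cD$, so
\[
\sum_i\ip{z_i}{\Pi_iX}\le C\sqrt{E\cD}+\int\eta\sum_{i\ne j}g_i^Tf_{ij}y_i\,ds .
\]
Since $f_{ij}=P_jf_{ij}+Q_jf_{ij}P_j$,
\[
|g_i^Tf_{ij}y_i|\le|a_j^Tg_i|\,|f_{ij}P_*|\,|y_i|+|g_i|\,|f_{ij}|\,|a_j^Ty_i| .
\]
Now use \eqref{eq:g} and $\sum_j(a_j^Ty_i)^2\le\kappa|y_i|^2$. This gives
\begin{equation}\label{eq:testup}
\sum_i\ip{z_i}{\Pi_iX}\lesssim\sqrt E\,\big(\cD+F+\kappa\|f_1\|^2\big)^{1/2},
\qquad F=\int_{1/4}^{3/4}\sum_{i\ne j}|f_{ij}P_*|^2\,ds .
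\end{equation}

\medskip\noindent\emph{Step 3: $F\lesssim\cD+\kappa\|f_1\|^2$.}
Fix $s\in[\frac14,\frac34]$ and a pair $\{i,j\}$. Put $\varphi=\Psi_{ij}/s$ and
\[
\epsilon_{ij}=|f_{ij}-\varphi|+|f_{ji}-\varphi|+\sqrt\kappa\,\big(|f_{ij}|+|f_{ji}|\big).
\]
From $Q_jf_{ij}=Q_jf_{ij}P_j$ and \eqref{eq:low} we get $|Q_j\varphi P_*|\le\epsilon_{ij}$. In the same way, $|Q_i\varphi P_*|\le\epsilon_{ij}$. Call two distinct indices $i,j$ \emph{close} if $|G_{ij}|>1/2$. There are three cases.

\begin{enumerate}
\item[(a)] The indices $i,j$ are not close. Then $Q_i+Q_j\succeq I/2$, so $|\varphi P_*|\lesssim\epsilon_{ij}$.

\item[(b)] They are close, and one of them, say $j$, is close to a third index $l$. Then $Q_j+P_l\succeq(1-\sqrt3/2)I$. Hence
\[
|\varphi P_*|\lesssim\epsilon_{ij}+|P_l\varphi|\lesssim\epsilon_{ij}+|(p_2)_{\{i,j\},l}| .
\]

\item[(c)] They are close to each other and to no other index. Such pairs are disjoint. From $f_{ij}=\Pi_j\psi_i+s\Pi_j\varphi$ we obtain
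\[
(1-s)f_{ij}=\Pi_j\psi_i-s\Pi_j(f_{ij}-\varphi).
\]
So $|f_{ij}|\lesssim|\psi_i|+\epsilon_{ij}$, and likewise $|f_{ji}|\lesssim|\psi_j|+\epsilon_{ij}$.
\end{enumerate}
In cases (a) and (b), both $|f_{ij}P_*|$ and $|f_{ji}P_*|$ are at most $|\varphi P_*|+\epsilon_{ij}$. Squaring, summing and integrating,
\[
F\lesssim S_1+\|p_2\|^2+\|\psi\|^2+\kappa\|f_1\|^2 .
\]
The claim follows from \eqref{eq:p2} and Proposition~\ref{prop:pos}.

\medskip\noindent\emph{Step 4: conclusion.}
Lemma~\ref{lem:apriori} and \eqref{eq:reduce} give
\[
\|f_1\|^2\lesssim L(X)+\Var p_0\lesssim\beta+E+\cD .
\]
Combining \eqref{eq:testlow}, \eqref{eq:testup} and Step 3, we find
\[
E\le\tfrac12E+C\cD+C\sqrt\kappa\,(\beta+E).
\]
Choose $\kappa$ so that $C\sqrt\kappa\le1/4$. Then $E\lesssim\beta+\cD$, and \eqref{eq:reduce} finishes the proof.
\end{proof}

\subsection{Proof of the main theorem}

\begin{proof}[Proof of \Cref{thm:main}]
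We take $\lambda_0\le\lambda_1$ and decrease it finitely many times below. Recall that $\gamma\le2\lambda_0$.

For a symmetric $X$, let $\Psi$ be the solution in Lemma~\ref{lem:lift}. A hat denotes multiplication by $e^{\gamma s/2}$. Put $Y=\widehat\Psi_0$. Then $Y(0)=X$, $\hat p_0=D_0Y$, and
\begin{equation}\label{eq:Y}
2Y'=-\cB Y-D_0^*\hat q_0 .
\end{equation}
Define
\[
N(X)=\ip{\bar Y}{\cB\bar Y}+L(\bar Y)+\Var\hat p_0,
\]
and abbreviate it to $N$. We have
\begin{equation}\label{eq:YBY}
(Y,\cB Y)=\ip{\bar Y}{\cB\bar Y}+\Var\hat p_0-\gamma\Var Y\le N .
\end{equation}
Also $\|p_0\|_\ell^2\le\|\hat p_0\|_\ell^2\le N$. By Lemma~\ref{lem:apriori}, it follows that $\|\hat q_0\|^2\lesssim N$.

\medskip\noindent\emph{Step 1: $Y$ is nearly constant.}
Let $h(s)$ be either $\int_0^s(Y-\bar Y)$ or $(1-s)(Y-\bar Y)$. In both cases $\|D_0h\|^2\le\Var\hat p_0\le N$. Since $0\preceq\cB\preceq D_0^*D_0$, equation \eqref{eq:Y} gives
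\[
|(h,2Y')|\le\|D_0h\|\big((Y,\cB Y)^{1/2}+\|\hat q_0\|\big)\lesssim N .
\]
By integration by parts, $(h,2Y')$ equals $-2\Var Y$ in the first case and $\Var Y-|X-\bar Y|^2$ in the second. Therefore
\begin{equation}\label{eq:const}
\Var Y+|X-\bar Y|^2\lesssim N .
\end{equation}

\medskip\noindent\emph{Step 2: comparison of the quadratic forms.}
Lemma~\ref{lem:lift} and \eqref{eq:Y} give the exact identity
\[
|X|^2-e^\gamma\ip X{\cM X}=(Y,\cB Y)+\int e^{\gamma s}\ip{p_0}{q_0}\,ds-e^\gamma\sum_{k\ge1}(-1)^k|\Psi_k(1)|^2 .
\]
By Lemma~\ref{lem:apriori}, the last two terms together equal $\cG[p_0]+O(\gamma N)$. The quadratic form $\cG$ is bounded in the norm $\|\cdot\|_\ell$, and $\|\hat p_0-p_0\|_\ell\le\gamma\sqrt N$. So $\cG[p_0]=\cG[\hat p_0]+O(\gamma N)$. Using \eqref{eq:YBY} and \eqref{eq:const},
\[
|X|^2-e^\gamma\ip X{\cM X}=\ip{\bar Y}{\cB\bar Y}+\Var\hat p_0+\cG[\hat p_0]+O(\gamma N).
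\]
The first three terms on the right sum to at most $CN$, by Lemma~\ref{lem:apriori}. For a lower bound, apply Proposition~\ref{prop:pos} and Lemma~\ref{lem:rankone} to the input $\hat p_0$, whose mean is $D_0\bar Y$. They show that the sum is at least
\[
\ip{\bar Y}{\cB\bar Y}+\tfrac1{96}\cD[\hat p_0]\ge cN .
\]
If $\lambda_0$ is small enough, we conclude that
\begin{equation}\label{eq:equiv}
|X|^2-e^\gamma\ip X{\cM X}\asymp N(X)\qquad\text{for every symmetric }X.
\end{equation}

\medskip\noindent\emph{Step 3: $N(X)\ge c\,\Delta(A)|X|^2$.}
By definition, $\Delta(A)|\bar Y|^2\le N$. Since $\Delta(A)\le1$, the claim follows from \eqref{eq:const}.

\medskip\noindent\emph{Step 4: $N(X)\lesssim\ip X{\cB X}+L(X)$.}
Put $Z=Y-X$ and $d=D_0Z$, so that $\hat p_0=D_0X+d$. With $\nu$ as in Lemma~\ref{lem:apriori}, let
\[
W=|Z|^2+\sum_{k\ge1}\nu^k|\widehat\Psi_k|^2 .
\]
Equations \eqref{eq:energy}, \eqref{eq:coercive} and \eqref{eq:Y} give
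\[
W'\le\gamma W-\ip Z{\cB X}+\nu\ip{D_0X}{\hat q_0}
-\Big(\ip{d-\nu\hat q_0}{d+\hat q_0}-\nu'|\hat\psi|^2\Big)-c|\hat p_1|^2 .
\]
The expression in parentheses has the form of $\cE_0$. By the calculation in \eqref{eq:coercive}, it is at least $c(|d|^2+|\hat\psi|^2)$. Moreover, $\cB\preceq D_0^*D_0$ and \eqref{eq:pairing} give
\[
|\ip Z{\cB X}|\le|d|\,\ip X{\cB X}^{1/2},\qquad
|\ip{D_0X}{\hat q_0}|\le2L(X)^{1/2}\big(|\hat\psi|^2+|\hat p_1|^2\big)^{1/2}.
\]
Hence
\[
W'+c|d|^2\le\gamma W+C\big(\ip X{\cB X}+L(X)\big).
\]
Since $W(0)=0$, Gronwall's inequality yields $\|d\|^2\lesssim\ip X{\cB X}+L(X)$. Finally, $\bar Y=X+\bar Z$ and $\Var\hat p_0=\Var d$. So $N\lesssim\ip X{\cB X}+L(X)+\|d\|^2$, which proves the claim.

\medskip\noindent\emph{Step 5: the rates.}
Minimize \eqref{eq:equiv} over $|X|=1$. Steps 3 and 4 give
\[
1-e^\gamma\lambda_{\max}(\cM)\asymp\Delta(A).
\]
As $\Delta(A)\le\lambda_0$, the left side is at most $1/2$ for small $\lambda_0$. Lemma~\ref{lem:rates} then gives $\RR-\gamma\asymp\Delta(A)$.

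On the other hand, \eqref{eq:levbounds} and \eqref{eq:Delta} give $\Delta(A)\ge\gamma/(m+1)>0$. Therefore
\[
0\le\RK-\gamma\le\gamma^2/m\le2\gamma\,\Delta(A).
\]
Subtracting, and decreasing $\lambda_0$ once more, proves the theorem.
\end{proof}

\subsection{Corollaries}

The first consequence expresses the speedup directly in terms of the rows.

\begin{corollary}\label{cor:ratio}
If $\lambda\le\lambda_0$, then
\[
c\min_i\ell_i\le\frac{\RR}{\RK}-1\le C\max_i\ell_i .
\]
\end{corollary}

\begin{proof}
Combine \Cref{thm:main} with \eqref{eq:Delta} and $\RK\asymp\gamma$.
\end{proof}

The scores sum to the effective dimension $d_{\mathrm{eff}}=\tr\big(H(I+H)^{-1}\big)\le n$. When the scores are comparable to one another, the relative speedup is thus of order $d_{\mathrm{eff}}/m$. It is small for very tall systems of this kind.

\begin{corollary}\label{cor:cd}
Let $G$ be positive definite with unit diagonal and $\lambda_{\min}(G)\le\lambda_0$. Minimize $z^TGz$ by exact coordinate minimization. For almost every starting point, the expected objective decays at a strictly larger exponential rate when the coordinates are reshuffled in each pass than when they are drawn independently and uniformly. The rates satisfy Corollary~\ref{cor:ratio} with $\ell_i=(G(I+G)^{-1})_{ii}$.
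\end{corollary}

\begin{proof}
Factor $G=AA^T$ with $A$ square, and put $e=A^Tz$. Then $z^TGz=|e|^2$, and minimizing over coordinate $i$ replaces $e$ by $Q_ie$. Also $A(I+H)^{-1}A^T=G(I+G)^{-1}$.
\end{proof}

For example, let $G=\lambda I+(1-\lambda)\mathbf 1\mathbf 1^T$ with $\lambda\le\lambda_0$, as in \cite{lw,kly}. All scores are equal and of order $\lambda+1/m$. So $\RR-\RK\asymp\lambda^2+\lambda/m$. In particular, no fixed speedup factor larger than one holds for all ill-conditioned systems.

\subsection{Comparison with selectable set theory}\label{sec:compare}

With uniform probabilities, NSSRK draws each row uniformly from those other than the previous one. If no two rows are orthogonal, then GSSRK is the same method \cite{ssrk}.

\begin{proposition}
Suppose that $\lambda\le\lambda_0$. For every $e^0$ outside a proper subspace, the mean-square error of uniform NSSRK decays at a rate of at most $(1+C/m)\RK$ per pass. Consequently, there is an absolute constant $C'$ such that RRK is strictly faster than NSSRK whenever $\min_i\ell_i\ge C'/m$.
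\end{proposition}

\begin{proof}
Let $\mathcal N_k$ be the sum of all products of $k$ projections $I-\Pi_i$ in which adjacent indices differ. Idempotence gives $(mI-\cH)\mathcal N_k=\mathcal N_{k+1}+\mathcal N_k$ for $k\ge1$. Hence
\[
\mathcal N_k=(mI-\cH)\big((m-1)I-\cH\big)^{k-1}.
\]
By the proof of Lemma~\ref{lem:rates}, there is a nonzero $X$ with $0\preceq X\preceq I$ and $\cH X=\gamma X$. Since $\mathcal N_k$ preserves positive semidefiniteness,
\[
\E|e^k|^2=\frac{(e^0)^T(\mathcal N_kI)e^0}{m(m-1)^{k-1}}
\ge\Big(1-\frac\gamma m\Big)\Big(1-\frac\gamma{m-1}\Big)^{k-1}(e^0)^TXe^0 .
\]
This proves the first claim. The second follows from Corollary~\ref{cor:ratio}.
\end{proof}

\section{Lower bounds on the speedup for structured Gramians}\label{sec:gramian}

The \emph{non-orthogonality graph} joins distinct indices $i$ and $j$ when $G_{ij}\ne0$. Its independence number limits the selectable set guarantee \cite{ssrk}. Its chromatic number gives a lower bound on the benefit of reshuffling.

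\begin{theorem}\label{thm:graph}
Suppose that $\lambda\le\lambda_0$ and that the non-orthogonality graph can be properly colored with $q$ colors. Then
\[
\frac{\RR}{\RK}-1\ \ge\ \frac{c}{1+\max_i\sum_jG_{ij}^2}\ \ge\ \frac c{1+\lambda_{\max}(G)}\ \ge\ \frac c{1+q}.
\]
\end{theorem}

\begin{proof}
The first inequality follows from Corollary~\ref{cor:ratio} and \eqref{eq:levbounds}. The second holds because $\sum_jG_{ij}^2=a_i^THa_i\le\lambda_{\max}(G)$. For the third, the rows of one color are orthonormal. So $H$ is a sum of $q$ orthogonal projections, and $\lambda_{\max}(G)\le q$.
\end{proof}

\Cref{tab:graphs} applies the theorem to the graph families considered in \cite{ssrk}. None of the bounds depends on $m$.

\begin{table}[ht]
\centering
\begin{tabular}{lcc}
\toprule
Gramian graph & Colors that suffice & Lower bound on $\RR/\RK-1$\\
\midrule
path or star & $2$ & $c/3$\\
cycle & $3$ & $c/4$\\
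banded, bandwidth $w$ & $w+1$ & $c/(w+2)$\\
maximum degree $d$ & $d+1$ & $c/(d+2)$\\
\bottomrule
\end{tabular}
\caption{Speedup of reshuffling for structured Gramians with $\lambda\le\lambda_0$.}\label{tab:graphs}
\end{table}

The first two inequalities of \Cref{thm:graph} do not require any exact orthogonality. Consider a sequence of matrices with $m\to\infty$, $\lambda\le\lambda_0$, bounded $\lambda_{\max}(G)$, and no orthogonal rows. Row-normalized square Gaussian matrices have these properties with probability tending to one. On such a sequence, reshuffling improves on RK by a factor bounded away from one. By \Cref{sec:compare}, NSSRK and GSSRK improve on it by a factor of at most $1+O(1/m)$. This proves, for these systems, the observation of \cite{ssrk} that avoiding solved equations does not explain the benefit of sampling without replacement.

\section{Conclusion}\label{sec:conclusion}

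We compared the exact mean-square rates of the Kaczmarz method under reshuffling and under uniform independent sampling. For every row-normalized matrix with $\lambda\le\lambda_0$, reshuffling is strictly faster, and the difference of the rates is of the order of the leverage gain $\Delta(A)$. Selectable sets exploit equations that remain exactly solved. The ridge leverage scores also count equations that remain partly solved, and in this regime they account for the advantage of reshuffling up to absolute constants.

\subsection{Future directions}

The restriction $\lambda\le\lambda_0$ is used in Lemma~\ref{lem:rankone} and to absorb the error terms in the proof of \Cref{thm:main}. Proposition~\ref{prop:pos} does not need it. It would be interesting to know whether Corollary~\ref{cor:cd} holds without the restriction, as the conjecture of \cite{kly} suggests.

Our constants are far from optimal, so the theorem gives the order of the speedup but does not predict its numerical value. Sharper constants, and versions of the theorem for nonuniform probabilities or for blocks of rows, are left open.

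\end{document}
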